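# A Short Proof That Covariance-Minimizing Protein Designs Can Be Nested

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Gaussian fitness model of Nov and Wein, the variants of a protein that carry exactly $p$ mutations can be ordered so that, for every $K$, the first $K$ have the least total covariance among all sets of $K$ such variants. The original argument for this result is a worked example with six sites and two mutations. We give a short, self-contained proof for any number of sites, any $p$, and any number of substitutions common to all sites. Its only combinatorial tool is that the union of two matchings is bipartite. The proof also constructs a list of any prescribed length in polynomial time. We include a direct proof of the companion result that, for $p=1$, minimizing total covariance is equivalent to maximizing the expected fitness of the best variant.

**Key words:** protein design, total covariance, nested designs, Baranyai's theorem.

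## 1. INTRODUCTION

A PROTEIN HAS FAR MORE VARIANTS than a laboratory can test, so the search for a better one begins with the choice of a small set, called a *design*. Variants that share mutations tend to perform alike, and it is natural to look for a design whose members overlap as little as possible. It is better still to have a single list from which such a design can be read off, whatever the budget turns out to be.

Nov and Wein (2005) studied this problem in a Gaussian model of fitness. Their paper has no labeled theorems, and we take as its main theorem the exact optimization result of its Sections 3.2–3.3 and Appendix F. This result says that the variants with $p$ mutations have a *covariance-minimizing order*, in which every initial segment minimizes the sum of the entries of the fitness covariance matrix. For $p=1$, these segments also maximize the expected best fitness, a fact that Nov and Wein obtained from a majorization theorem of Tong (1988).

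The difficulty lies in the order. Nov and Wein observed that it suffices for each initial segment to use the sites, and also the individual substitutions, as evenly as possible. They then illustrated a construction for $n=6$ sites and $p=2$, which runs through partitions of the sites into blocks of size $p$ and shifts the residues cyclically within each partition. This route applies only when $p$ divides $n$. To complete it even in that case, one needs the theorem of Baranyai (1975) that the $p$-subsets of an $n$-set can be grouped into partitions (see Appendix B).

Baranyai's proof uses induction and integral flows. Explicit groupings are intricate even for small blocks; see Chee and Etzion (2026). Baranyai (1979) and Bahmanian (2012) treated the multipartite version, whose edges are our variants, the latter by splitting vertices with the help of a rounding lemma of Nash-Williams (1987). The simplest proof of Baranyai's theorem that we know, and the work closest to ours, is the elementary exchange argument of Bryant (2016). These decomposition theorems balance *disjoint* classes. A union of nearly even classes need not be nearly even, so they do not directly control all the initial segments of a list. That requirement has been studied for pairs in the scheduling of round-robin tournaments (Suksompong, 2016), but we know of no complete earlier proof of the general statement of Nov and Wein.

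In this paper, we work on the list itself. A single exchange step evens out two counts in all initial segments at once, and the same step serves for sites and for residues. No decomposition theorem, flow, residue schedule, or divisibility condition is needed, and Baranyai's theorem becomes a consequence. The ingredients have precedents. The reduction to even counts is due to Nov and Wein, repairing two symmetric points at a time is the strategy of Bryant, and Bahmanian also treats sites before residues. Two-coloring a union of two matchings is a classical device, used for instance to route permutation networks (Waksman, 1968). What we add is the observation that one matching can keep the variants distinct while the other controls every initial segment.

Section 2 describes the model and expresses total covariance through counts. The theorem is stated and proved in Section 3, and Section 4 discusses its scope.

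## 2. FITNESS AND TOTAL COVARIANCE

We recall the model in Section 2.1 and reduce covariance minimization to a counting condition in Section 2.2.

### 2.1. The model

Consider a protein with $n$ sites, each admitting $q\ge1$ substitutions; the natural amino acids give $q=19$. A sequence is a vector $s\in\{0,1,\dots,q\}^n$, where $0$ stands for the wild-type residue. For $1\le p\le n$, let $\mathcal S_p$ be the set of *$p$-mutants*, the $\binom np q^p$ sequences with exactly $p$ nonzero coordinates. The fitness of such a sequence is

$$
F_s=\sum_{i:\,s_i\ne0}\bigl(\mu_i+\tilde f_i(s_i)\bigr)+\epsilon_s, \tag{1}
$$

where all the variables $\mu_i\sim N(m,\sigma_S^2)$, $\tilde f_i(r)\sim N(0,\sigma_R^2)$, and $\epsilon_s\sim N(0,\sigma_N^2)$ are independent, and the three variances are positive.

Let $\mathcal D_K(p)$ be the collection of $K$-element subsets of $\mathcal S_p$. The *fitness* and the *total covariance* of a design $D\in\mathcal D_K(p)$ are

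$$
F_D=\max_{s\in D}F_s \qquad\text{and}\qquad \tau(D)=\sum_{s,s'\in D}\operatorname{Cov}(F_s,F_{s'}).
$$

### 2.2. Balanced designs

Define the site counts and the residue counts of $D$ by

$$
y_i=|\{s\in D:s_i\ne0\}|,\qquad z_{i,r}=|\{s\in D:s_i=r\}|,\qquad 1\le i\le n,\quad 1\le r\le q.
$$

Then $y_i=\sum_r z_{i,r}$, and each of the vectors $\mathbf y=(y_i)$ and $\mathbf z=(z_{i,r})$ has sum $pK$. Since $\tau(D)$ is the variance of $\sum_{s\in D}F_s$, collecting terms in (1) gives

$$
\tau(D)=\sigma_S^2\sum_i y_i^2+\sigma_R^2\sum_{i,r}z_{i,r}^2+K\sigma_N^2. \tag{2}
$$

Call an integer vector *level* if any two of its entries differ by at most 1. We use the following standard fact.

**Lemma 1.** *Suppose that the increments $\varphi(k+1)-\varphi(k)$, $k=0,1,\dots$, are strictly increasing. Among nonnegative integer vectors $\mathbf v$ of a given length and sum, the minimizers of $\sum_i\varphi(v_i)$ are exactly the level vectors.*

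*Proof.* If $v_i\ge v_j+2$, moving one unit from $v_i$ to $v_j$ lowers the objective. Hence every minimizer is level. The level vectors are rearrangements of one another, so all of them are minimizers. ∎

Call a design *balanced* if both $\mathbf y$ and $\mathbf z$ are level. By (2) and Lemma 1 with $\varphi(k)=k^2$, a balanced design minimizes $\tau$ over $\mathcal D_K(p)$. Moreover, if a balanced design exists, then every minimizer is balanced.

## 3. OPTIMAL SINGLE-PERIOD DESIGNS

The result of Nov and Wein can now be stated as follows. Their order of all $p$-mutants is the case $q=19$, $L=|\mathcal S_p|$ of part (b).

**Theorem.** *Consider the model (1), with $1\le p\le n$ and $q\ge 1$.*

*(a) Let $1\le K\le nq$. Within $\mathcal D_K(1)$, the maximizers of $E[F_D]$, the minimizers of $\tau(D)$, and the designs with level site counts are the same. These designs also maximize $P(F_D>x)$ for every real $x$.*

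*(b) Let $1\le L\le|\mathcal S_p|$. There is a list of $L$ distinct $p$-mutants, not depending on $m,\sigma_S^2,\sigma_R^2,\sigma_N^2$, such that for every $K\le L$ its first $K$ entries form a balanced design, and hence minimize $\tau$ over $\mathcal D_K(p)$.*

Part (a) is proved in Section 3.1. Part (b), which does not rely on it, is proved in Sections 3.2 and 3.3. Section 3.4 turns the proof into a procedure.

### 3.1. Designs of 1-mutants

The idea here, a moment inequality for conditionally independent variables, is that of Tong (1977). For our purpose the Cauchy–Schwarz inequality is enough.

Fix $x$, let $\Phi$ be the standard normal distribution function, and put

$$
U=\Phi\Bigl((x-\mu_1)\big/\sqrt{\sigma_R^2+\sigma_N^2}\Bigr),\qquad g(k)=E[U^k].
$$

Given $\mu_1,\dots,\mu_n$, the fitness values of distinct 1-mutants are independent, and those mutated at site $i$ have distribution $N(\mu_i,\sigma_R^2+\sigma_N^2)$. The $\mu_i$ are independent and identically distributed, so

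$$
\log P(F_D\le x)=\sum_{i=1}^n\log g(y_i),\qquad D\in\mathcal D_K(1). \tag{3}
$$

As $U$ is positive and not constant, the Cauchy–Schwarz inequality gives $g(k)^2<g(k-1)g(k+1)$ for $k\ge1$. Thus Lemma 1 applies to $\varphi=\log g$.

A design $D^*$ with level site counts exists: assign the $K\le nq$ mutations to the sites in rotation, each time using a substitution not yet used at that site. By (3) and Lemma 1, for every $x$ we have $P(F_{D^*}\le x)\le P(F_D\le x)$, with equality exactly when $D$ also has level site counts. Therefore

$$
E[F_{D^*}]-E[F_D]=\int_{-\infty}^{\infty}\bigl(P(F_D\le x)-P(F_{D^*}\le x)\bigr)\,dx\ge0,
$$

with the same condition for equality. Finally, each $z_{i,r}$ is 0 or 1 when $p=1$. The designs with level site counts are thus exactly the balanced ones, which are exactly the minimizers of $\tau$. This proves part (a). ∎

### 3.2. Evening out two counts

From now on, a *list* consists of $L$ distinct $p$-mutants, and its *prefixes* are the sets $D_K$ of its first $K$ entries, $1\le K\le L$.

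**Lemma 2.** *Let $\pi$ be a permutation of $\mathcal S_p$ that is its own inverse, let $A\subseteq\mathcal S_p$, and let $B=\pi(A)$. In any list, one can replace some entries $s$ by $\pi(s)$ so that the entries remain distinct and, for every prefix $D_K$ of the new list, the numbers $|D_K\cap A|$ and $|D_K\cap B|$ differ by at most 1.*

*Proof.* Call a position *active* if its entry $s$ belongs to exactly one of $A$ and $B$. In that case, one of $s,\pi(s)$ lies in $A\setminus B$ and the other lies in $B\setminus A$. Draw two kinds of edges between active positions:

- *red* edges join the first active position to the second, the third to the fourth, and so on;
- *blue* edges join positions whose entries are images of each other under $\pi$.

Each position meets at most one edge of each color, so the colors alternate along any cycle, and all cycles are even. We can therefore label the active positions $a$ or $b$ so that the two ends of every edge have different labels. At an active position with entry $s$, write whichever of $s,\pi(s)$ lies in $A$ if the label is $a$, and whichever lies in $B$ if the label is $b$. Leave the other positions unchanged.

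Two positions could now hold the same entry only if their old entries were images of each other under $\pi$. Such positions are either both inactive, and so unchanged, or joined by a blue edge, and so labeled differently. The entries thus remain distinct.

The active positions in a prefix consist of complete red pairs and at most one further position. Each red pair contributes 1 to each of the two counts, and each inactive position contributes equally to both. Hence the counts differ by at most 1. ∎

### 3.3. Designs of $p$-mutants

Associate with each list the two numbers

$$
Y=\sum_{K=1}^L\sum_i y_i(D_K)^2,\qquad Z=\sum_{K=1}^L\sum_{i,r}z_{i,r}(D_K)^2. \tag{4}
$$

Choose a list with $Y$ as small as possible and, subject to this, with $Z$ as small as possible. This choice does not involve the model parameters. We show that every prefix of the list is balanced.

**Two sites.** Suppose that $|y_i-y_j|\ge2$ in some prefix. Apply Lemma 2 with $\pi$ interchanging coordinates $i$ and $j$, and with $A=\{s:s_i\ne0\}$ and $B=\{s:s_j\ne0\}$. In every prefix, this makes the pair $(y_i,y_j)$ level while preserving its sum and all other site counts. By Lemma 1, $y_i^2+y_j^2$ increases in no prefix and decreases in at least one. Thus $Y$ decreases, a contradiction.

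**Two residues at one site.** Suppose that $|z_{i,r}-z_{i,r'}|\ge2$ in some prefix. Apply Lemma 2 with $\pi$ interchanging the nonzero values $r$ and $r'$ in coordinate $i$, and with $A=\{s:s_i=r\}$ and $B=\{s:s_i=r'\}$. In every prefix, this makes the pair $(z_{i,r},z_{i,r'})$ level while preserving its sum, all other residue counts, and all site counts. Thus $Y$ is unchanged and $Z$ decreases, again a contradiction.

**Residues at different sites.** Suppose that $z_{i,r}\ge z_{j,r'}+2$ in some prefix, and put $c=z_{j,r'}+1$. By the preceding case, all $q$ residue counts at site $i$ are at least $c$, and one of them exceeds $c$. Likewise, all those at site $j$ are at most $c$, and one of them is below $c$. Hence $y_i\ge qc+1$ and $y_j\le qc-1$, which the first case excludes.

Both $\mathbf y$ and $\mathbf z$ are therefore level in every prefix. This proves part (b). ∎

### 3.4. Building the list

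The proof uses only that no exchange improves the list, so a global minimization is unnecessary. Start with any list. Perform site exchanges as long as some prefix has two site counts differing by 2 or more. Then perform residue exchanges as long as some prefix has two such residue counts at one site. The second stage preserves the site counts, so by the last case of Section 3.3 all prefixes end up balanced.

In a prefix of length $K$ we have $y_i\le K$, and so $\sum_{i,r} z_{i,r}^2\le\sum_i y_i^2\le pK^2$. The integers in (4) thus lie between $0$ and $pL^3$, and each stage stops after at most $pL^3$ exchanges. An exchange requires only computing the prefix counts and labeling some paths and cycles alternately. The running time is therefore polynomial in $n$, $q$, and $L$. In particular, a designer whose capacity will not exceed $L$ never has to enumerate $\mathcal S_p$.

For example, let $n=4$, $p=2$, and $q=1$, and denote each sequence by its mutated sites. In the list

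$$
12,\quad 13,\quad 14,\quad 23,\quad 24,\quad 34,
$$

the first two entries use site 1 twice and do not use site 4. For these two sites, the active positions are $1,2,5,6$. The red edges are $\{1,2\}$ and $\{5,6\}$, and the blue edges are $\{1,5\}$ and $\{2,6\}$. The labels $a,b,b,a$ produce

$$
12,\quad 34,\quad 14,\quad 23,\quad 24,\quad 13,
$$

in which every prefix is balanced.

## 4. CONCLUDING REMARKS

The covariance-minimizing order exists because the set of $p$-mutants is unchanged when two sites, or two substitutions at one site, are interchanged. The first of these symmetries is where we need every site to offer the same number of substitutions, as it does in the original model. Normality plays no role in part (b). Equation (2) requires only uncorrelated terms with the stated variances, and the list remains optimal if some of those variances vanish.

For $p\ge2$, the theorem concerns total covariance only. Nov and Wein proposed this quantity as a heuristic guide to expected fitness, and we make no stronger claim for it. Their fitness bounds, parameter estimates, and two-period strategies are separate from the theorem and are not treated here.

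## APPENDIX

### A. Comparing two arbitrary designs of 1-mutants

Nov and Wein also quote from Tong (1988) a comparison between designs that need not be optimal. It too follows from (3).

Let $D,D'\in\mathcal D_K(1)$ have site counts $\mathbf y,\mathbf y'$, and let $T_l,T'_l$ be the sums of their $l$ largest entries, $0\le l\le n$. Suppose that $\mathbf y$ *majorizes* $\mathbf y'$, meaning that $T_l\ge T'_l$ for all $l$. Writing $u_+=\max(u,0)$, we have for each $j\ge1$

$$
\sum_i(y_i-j)_+=\max_l\,(T_l-lj)\ge\max_l\,(T'_l-lj)=\sum_i(y'_i-j)_+.
$$

The function $\varphi=\log g$ has $\varphi(0)=0$, and therefore

$$
\varphi(k)=k\varphi(1)+\sum_{j\ge1}c_j\,(k-j)_+,\qquad c_j=\varphi(j+1)-2\varphi(j)+\varphi(j-1)>0.
$$

Both count vectors sum to $K$, so $\sum_i\varphi(y_i)\ge\sum_i\varphi(y'_i)$. By (3), $P(F_D>x)\le P(F_{D'}>x)$ for all $x$.

### B. Relation to the original construction and to Baranyai's theorem

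For $n=6$ and $p=2$, the list of Nov and Wein first exhausts the variants on the site pairs $\{12,34,56\}$, and then those on $\{14,25,36\}$. The later pairings are left to the reader. The list can be completed with $\{13,26,45\}$, $\{15,23,46\}$, and $\{16,24,35\}$, giving $\binom62 19^2=5{,}415$ sequences in all (the total of 6,498 printed there is a miscount).

These pairings cannot be chosen greedily. If the third is $\{16,23,45\}$, the unused pairs are the edges of two triangles, on $\{1,3,5\}$ and $\{2,4,6\}$. All site counts are equal at that point, so balance requires the next three variants to cover all six sites, and this is impossible.

In general, the method needs a grouping of all $p$-subsets of the sites into partitions. Baranyai's theorem asserts that such a grouping exists whenever $p$ divides $n$, and it follows at once from part (b) with $q=1$ and $L=\binom np=\frac np\binom{n-1}{p-1}$. After $jn/p$ entries, the site counts are level and sum to $jn$, so they all equal $j$. Cutting the list into consecutive groups of $n/p$ entries therefore gives the required partitions.

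## REFERENCES

- Bahmanian, A. 2012. Detachments of hypergraphs I: The Berge–Johnson problem. *Combin. Probab. Comput.* 21 (4), 483–495.
- Baranyai, Zs. 1975. On the factorization of the complete uniform hypergraph. In *Infinite and Finite Sets*, Vol. I, Colloq. Math. Soc. János Bolyai 10, North-Holland, Amsterdam, 91–108.
- Baranyai, Zs. 1979. The edge-coloring of complete hypergraphs I. *J. Combin. Theory Ser. B* 26, 276–294.
- Bryant, D. 2016. On almost-regular edge colourings of hypergraphs. *Electron. J. Combin.* 23 (4), P4.7.
- Chee, Y.M., and Etzion, T. 2026. Efficient Baranyai partitions via orbit lifting. Preprint, arXiv:2612.43140.
- Nash-Williams, C.St.J.A. 1987. Amalgamations of almost regular edge-colourings of simple graphs. *J. Combin. Theory Ser. B* 43, 322–342.
- Nov, Y., and Wein, L.M. 2005. Modeling and analysis of protein design under resource constraints. *J. Comput. Biol.* 12 (2), 247–282.
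- Suksompong, W. 2016. Scheduling asynchronous round-robin tournaments. *Oper. Res. Lett.* 44 (1), 96–100.
- Tong, Y.L. 1977. An ordering theorem for conditionally independent and identically distributed random variables. *Ann. Statist.* 5 (2), 274–277.
- Tong, Y.L. 1988. Some majorization inequalities in multivariate statistical analysis. *SIAM Review* 30 (4), 602–622.
- Waksman, A. 1968. A permutation network. *J. ACM* 15 (1), 159–163.
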